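\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\proof}{\noindent{\bf Proof:}\par}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RA}{\mathcal{R}(\mathcal{A})}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\cl}{cl}

\title{Shellability and the continuous reformulation\\
of support-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our aim is to find the property of the cardinality constraint which allows its
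continuous reformulation to satisfy the linear independence constraint
qualification and, generically, to have no spurious local minimizers. To this
end, we let the admissible supports form an arbitrary simplicial complex. We
prove that such a reformulation with a convex auxiliary problem exists if and
only if the complex is shellable, and that a linear program in $n$ auxiliary
variables then suffices. Deciding its existence is therefore NP-complete. For
non-shellable complexes we determine how many spurious minimizers are
unavoidable in a projection problem. For group sparsity they are exponentially
many. Auxiliary variables close to binary ones are compatible with every generic
linear regularization exactly for matroids. If convexity is weakened to
contractibility, an index-preserving reformulation exists exactly for homotopy
Cohen--Macaulay complexes.
\end{abstract}

{\bf MSC-classification: 90C26, 90C33, 05E45, 52B22}

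\section{Introduction}

We study support-constrained optimization problems:
\[
\mbox{SCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad
h(x)=0,\quad g(x)\ge0,\quad \supp(x)\in\Delta,
\]
where $\supp(x)=\{i\in N\,|\,x_i\ne0\}$ and $N=\{1,\ldots,n\}$. The functions
$f$, $h=(h_p,p\in P)$ and $g=(g_q,q\in Q)$ are of class $C^2$ on $\R^n$. The
family $\Delta$ is a simplicial complex, i.\,e. it is nonempty and closed under
taking subsets, and $N\notin\Delta$. The sets with at most $s$ elements give
cardinality-constrained optimization problems (CCOP). Other choices of $\Delta$
give weighted budgets, overlapping switching constraints, or group sparsity.

Burdakov, Kanzow and Schwartz \cite{BKS} expressed the cardinality constraint by
means of continuous auxiliary variables. L\"ammel and Shikhman \cite{LS}
regularized this reformulation as follows:
\[
\begin{array}{rl}
\displaystyle\mathcal R(c,\varepsilon):\quad\min_{x,y}\ f(x)+c^Ty
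\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge0,\quad \sum_{i\in N}y_i\ge n-s,\\
& x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i\in N.
\end{array}
\]
Here, the $c_i$ are positive and pairwise different, and
$0<\varepsilon\le\frac1{n-s}$. Thanks to $\varepsilon$, the linear independence
constraint qualification (LICQ) passes from CCOP to $\mathcal R(c,\varepsilon)$.
Thanks to $c$, the local minimizers of the two problems generically correspond
one-to-one. Nondegeneracy and the indices of stationary points are preserved,
so that Morse theory applies.

We ask which property of the cardinality constraint makes this possible.
\emph{For which $\Delta$ can a continuous reformulation have both LICQ and the
right local minimizers?} We keep the coupling $x_iy_i=0$, but allow any
regularizing term, any constraints on $y$, and any number of further auxiliary
variables. The answer has three levels.
\begin{itemize}
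\item With a convex auxiliary problem, this is possible if and only if $\Delta$
is \emph{shellable} (Theorem \ref{thm:main}). The reason is that the signs of
the Lagrange multipliers define a shelling, and that every shelling arises in
this way from a linear program (Theorem \ref{thm:real}).
\item Every generic $c>0$ can be used together with almost binary $y$, as in
$\mathcal R(c,\varepsilon)$, if and only if $\Delta$ is a \emph{matroid}
(Theorem \ref{thm:mat}).
\item With a nonconvex auxiliary problem having contractible fibers, the indices
can be preserved if and only if $\Delta$ is \emph{homotopy Cohen--Macaulay}
(Theorem \ref{thm:cm}).
\end{itemize}
The first result is quantitative. Suppose that at most $s$ out of $d$ groups of
$k$ variables each may be nonzero. Then a projection problem with $\binom ds$
local minimizers has at least $\binom{d-1}{s}k^s$ of them in every convex
reformulation with LICQ. Theorem \ref{thm:group} gives the exact minimum. Thus,
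the exponential growth found in \cite{LS} for saddle points here affects the
minimizers themselves.

Section 2 collects the notions needed for SCOP. Sections 3 and 4 treat convex
and nonconvex reformulations, respectively. Section 5 relates the results to
earlier work.

We write $e_i$ for the coordinate vectors, $e_F=\sum_{i\in F}e_i$, $e=e_N$, and
$y(F)=\sum_{i\in F}y_i$. The unit sphere and the unit ball of dimension $k$ are
$\Sp^k$ and $\D^k$. Minimizers are always meant to be local.

\section{Support-constrained optimization problems}

The stationarity notions for CCOP from \cite{BKS,LSccop} carry over to SCOP. Let
$\bar x$ be feasible, $F=\supp(\bar x)$, and
$Q_0(\bar x)=\{q\in Q\,|\,g_q(\bar x)=0\}$.

\begin{definition}[M-stationarity]
The point $\bar x$ is M-stationary if
\begin{equation}\label{eq:M}
\nabla f(\bar x)=\sum_{p\in P}\lambda_p\nabla h_p(\bar x)
+\sum_{q\in Q_0(\bar x)}\mu_q\nabla g_q(\bar x)+\sum_{i\notin F}\gamma_ie_i
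\quad\mbox{with }\mu\ge0.
\end{equation}
It is nondegenerate if
\begin{itemize}
\item[] NDM1: the vectors on the right of (\ref{eq:M}) are linearly independent
(CC-LICQ),
\item[] NDM2: $\mu_q>0$ for all $q\in Q_0(\bar x)$,
\item[] NDM3: $\gamma_i\ne0$ for all $i\notin F$ with $F\cup\{i\}\in\Delta$,
\item[] NDM4: the Hessian of the Lagrange function is nonsingular on the
orthogonal complement of the vectors from NDM1.
\end{itemize}
The number of negative eigenvalues in NDM4 is the quadratic index $QI(\bar x)$.
\end{definition}

The members of $\Delta$ are called faces, and the maximal ones facets. If all
facets have the same cardinality $s$, then $\Delta$ is pure. In this case the
M-index of $\bar x$ is $QI(\bar x)+s-|F|$, as for CCOP.

An M-stationary point of SCOP is M-stationary for CCOP with $s=n-1$, and
nondegeneracy there implies nondegeneracy here. By \cite[Theorem 2]{LSccop}, all
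M-stationary points of SCOP are hence nondegenerate for generic $f,h,g$.

A nondegenerate M-stationary point is a minimizer if and only if $F$ is a facet
and $QI(\bar x)=0$. Indeed, for a facet $F$, SCOP is locally a nonlinear program.
If $F\cup\{i\}\in\Delta$ for some $i\notin F$, then NDM1 and NDM3 show that the
necessary optimality condition fails on the subspace with this support.

\begin{example}[Test problem]\label{ex:test}
The M-stationary points of
\[
\min_x\ \|x-e\|^2\quad\mbox{s.\,t.}\quad\supp(x)\in\Delta
\]
are $e_F$, $F\in\Delta$. They are nondegenerate with $QI=0$. The minimizers are
those for which $F$ is a facet. \qed
\end{example}

Next, we recall the combinatorial notions.

\begin{definition}[Shelling, cf.\ \cite{BW1,Chari}]
Let $R_j\subseteq G_j\in\Delta$, $j=1,\ldots,t$, and let every face $F$ lie in
some $G_j$. Denote the first such index by $j(F)$. The pairs $(R_j,G_j)$ form a
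generalized shelling of length $t$ if
\[
j(F)=j\quad\Longleftrightarrow\quad R_j\subseteq F\subseteq G_j .
\]
They form a shelling if, moreover, all $G_j$ are facets. A complex having a
shelling is shellable.
\end{definition}

This is the usual notion of shellability for not necessarily pure complexes, see
\cite[Section 2]{BW1}. In a generalized shelling the $G_j$ are distinct, all
facets occur among them, and $R_j\not\subseteq G_l$ for $l<j$. One always
exists: list all faces by increasing cardinality and put $R_j=G_j$. We denote the
least possible length by $\ell(\Delta)$. It equals the number of facets exactly
if $\Delta$ is shellable.

The link of a face $F$ is
$\lk F=\{H\subseteq N\setminus F\,|\,F\cup H\in\Delta\}$. Its reduced Betti
numbers are $\tilde\beta_r(\lk F)$, where $\tilde\beta_{-1}(\{\emptyset\})=1$.

\begin{definition}[Homotopy Cohen--Macaulay complex, see \cite{Quillen}]
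A pure complex with facets of cardinality $s$ is homotopy Cohen--Macaulay if
$\lk F$ is $(s-|F|-2)$-connected for every face with $|F|<s$. Equivalently, each
of these links is homotopy-equivalent to a possibly empty wedge of spheres of
dimension $s-|F|-1$.
\end{definition}

\section{Convex continuous reformulations}

An auxiliary problem has variables $v=(y,z)\in\R^n\times\R^m$, $m\ge0$, and reads
\[
\A:\quad\min_v\ \psi(v)\quad\mbox{s.\,t.}\quad
v\in Y=\{v\,|\,a(v)=0,\ b(v)\ge0,\ y\ge0\}
\]
with finitely many $C^2$-functions $\psi,a_k,b_l$. We associate with it
\[
\RA:\quad\min_{x,v}\ f(x)+\psi(v)\quad\mbox{s.\,t.}\quad
h(x)=0,\ \ g(x)\ge0,\ \ v\in Y,\ \ x_iy_i=0,\ i\in N.
\]
Put $G(v)=\{i\in N\,|\,y_i=0\}$. The auxiliary variables compatible with the
support $F$ form the fiber
\[
Y_F=\{v\in Y\,|\,F\subseteq G(v)\}.
\]

\begin{definition}[Regular reformulation]
The problem $\A$ is regular if $Y$ is compact and LICQ holds on $Y$, the
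constraints $y\ge0$ included. If in addition $Y_F\ne\emptyset$ exactly for
$F\in\Delta$, then $\RA$ is a regular reformulation of SCOP. We call it convex if
$\psi$ is convex, the $a_k$ are affine, and the $b_l$ are concave. We call it
linear if all these functions are affine and $m=0$.
\end{definition}

\begin{definition}[Critical point]
A point $v\in Y$ is critical for a regular $\A$ if
\begin{equation}\label{eq:C}
\nabla\psi(v)=\sum_k\kappa_k\nabla a_k(v)+\sum_{l:\,b_l(v)=0}\eta_l\nabla b_l(v)
+\sum_{i\in G(v)}\varrho_ie_i\quad\mbox{with }\eta\ge0.
\end{equation}
The signs of the $\varrho_i$ are free, and we record them in
\[
R(v)=\{i\in G(v)\,|\,\varrho_i<0\}.
\]
The point is nondegenerate if no $\eta_l$ and no $\varrho_i$ vanishes, and the
Hessian of the Lagrange function is nonsingular on the orthogonal complement of
the active gradients. The number of its negative eigenvalues there is $QI(v)$.
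\end{definition}

The problem $\RA$ is a mathematical program with orthogonality type constraints
(MPOC). Let us spell out the notions of \cite{LSmpoc} at a feasible point
$(\bar x,v)$ with $F=\supp(\bar x)$. The biactive indices are those in
$G(v)\setminus F$. The active gradients split into an $x$-block and a $v$-block,
so MPOC-LICQ is equivalent to CC-LICQ for regular $\A$. The point is T-stationary
if (\ref{eq:M}) and (\ref{eq:C}) hold and
\begin{equation}\label{eq:T}
\gamma_i=0\quad\mbox{or}\quad\varrho_i\le0\qquad
\mbox{for all }i\in G(v)\setminus F.
\end{equation}
In particular, $\bar x$ is then M-stationary. Nondegeneracy means MPOC-LICQ,
$\mu>0$, $\eta>0$, $\gamma_i\neq0$ and $\varrho_i<0$ at the biactive indices, and
nonsingularity of the restricted Hessian. The T-index is the number of negative
eigenvalues of the latter plus $|G(v)\setminus F|$. By \cite{LSmpoc}, minimizers
satisfying MPOC-LICQ are T-stationary, and a nondegenerate T-stationary point is
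a minimizer if and only if its T-index is zero.

\begin{definition}[Faithful reformulation]
A regular reformulation is faithful if the following holds for all $f,h,g$ and
every nondegenerate M-stationary point $\bar x$ of SCOP. All T-stationary points
$(\bar x,v)$ are nondegenerate. Exactly one of them is a minimizer if $\bar x$ is
a minimizer, and none otherwise.
\end{definition}

By \cite{LS}, $\mathcal R(c,\varepsilon)$ is a faithful linear reformulation of
CCOP. We call a minimizer $(\bar x,v)$ of $\RA$ spurious if $\bar x$ is not a
minimizer of SCOP. We first describe the T-stationary points in terms of $\A$.

\begin{lemma}[Stationarity from SCOP to $\RA$]\label{lem:lift}
Let $\RA$ be a regular reformulation such that all critical points of $\A$ are
nondegenerate. Let $\bar x$ be a nondegenerate M-stationary point with support
$F$.
\begin{itemize}
\item[a)] The point $(\bar x,v)$ is T-stationary if and only if $v$ is critical
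and $G(v)\setminus R(v)\subseteq F\subseteq G(v)$. It is then nondegenerate with
T-index $QI(\bar x)+QI(v)+|G(v)\setminus F|$.
\item[b)] Suppose that the critical points have $QI(v)=0$ and can be listed so
that the pairs $(R(v),G(v))$ form a shelling. Then $\RA$ is faithful, and there
are exactly $\tilde\beta_{r-1}(\lk F)$ T-stationary points $(\bar x,v)$ with
T-index $QI(\bar x)+r$. If $\Delta$ is pure, all their T-indices equal the
M-index of $\bar x$.
\end{itemize}
\end{lemma}
\proof
a) Feasibility means $v\in Y_F$. For $i\in G(v)\setminus F$ we have
$F\cup\{i\}\subseteq G(v)\in\Delta$, hence $\gamma_i\ne0$ by NDM3. Since
$\varrho_i\neq0$, condition (\ref{eq:T}) becomes
$G(v)\setminus F\subseteq R(v)$. The restricted Hessian is the direct sum of
those at $\bar x$ and at $v$. This gives nondegeneracy and the index.

b) Denote the shelling by $(R_j,G_j)$. By a), the T-index vanishes exactly if
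$QI(\bar x)=0$ and $F=G_j$. This proves faithfulness. The assertion on pure
complexes also follows from a). The pairs $(R_j\setminus F,G_j\setminus F)$ with
$F\subseteq G_j$ form a shelling of $\lk F$. The T-stationary points correspond
to those pairs whose two members coincide. By \cite[Theorems 3.4 and 4.1]{BW1}, a
shellable complex is homotopy-equivalent to a wedge of spheres, with one
$(r-1)$-sphere for each such pair of cardinality $r$.
\qed

The next lemma shows that convexity produces shellings. It needs no
nondegeneracy. For $F\in\Delta$, let $\psi^*(F)$ be the minimum of $\psi$ on
$Y_F$, and $S_F$ the set where it is attained. We call the sets
\[
\cl F=\bigcap_{v\in S_F}G(v),\qquad F\in\Delta,
\]
closed. They are faces, and $F\subseteq\cl F$. From
$S_F\subseteq Y_{\cl F}\subseteq Y_F$ we get $S_{\cl F}=S_F$. Hence $\cl G=G$ for
closed $G$.

\begin{lemma}[From convex reformulations to shellings]\label{lem:shell}
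Let $\RA$ be a regular convex reformulation. For each closed $G$, let $v_G$ be
any relative interior point of the convex set $S_G$.
\begin{itemize}
\item[a)] The point $v_G$ is critical with $G(v_G)=G$, and $(e_G,v_G)$ is a
minimizer of the reformulated test problem.
\item[b)] Suppose that all closed sets are facets, or that all $S_F$ are
singletons. Then the pairs $(R(v_G),G)$, sorted by nondecreasing $\psi^*(G)$,
form a generalized shelling.
\end{itemize}
\end{lemma}
\proof
a) A coordinate $y_i\ge0$ which vanishes at $v_G$ vanishes on all of $S_G$. Thus
$G(v_G)=\cl G=G$. By LICQ, $v_G$ is a Karush--Kuhn--Tucker point of $\psi$ on
$Y_G$, i.\,e. it is critical. A feasible point $(x,v)$ near $(e_G,v_G)$ has
$x_i\ne0$ for $i\in G$ and $y_i>0$ for $i\notin G$. Therefore, $\supp(x)=G$ and
$v\in Y_G$. Under these conditions, both summands of the objective function are
smallest at $(e_G,v_G)$.

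b) Let $G$ be closed and $F\subseteq G$. The Karush--Kuhn--Tucker conditions on
$Y_F$ are necessary by LICQ and sufficient by convexity. The multipliers in
(\ref{eq:C}) are unique, so
\begin{equation}\label{eq:key}
v_G\in S_F\quad\Longleftrightarrow\quad R(v_G)\subseteq F.
\end{equation}
Moreover, closed sets $G',G''$ with $S_{G'}\subseteq S_{G''}$ coincide. Indeed,
the inclusion gives $G''\subseteq G'$, which settles the case of facets. In the
case of singletons it gives $S_{G'}=S_{G''}$.

If $R(v_G)\not\subseteq F$, then $\psi^*(\cl F)=\psi^*(F)<\psi^*(G)$ by
(\ref{eq:key}). So $F$ lies in a closed set preceding $G$. If
$R(v_G)\subseteq F$, then $\psi^*(F)=\psi^*(G)$. Every closed $G'\supseteq F$
with $\psi^*(G')\le\psi^*(G)$ then satisfies $S_{G'}\subseteq S_F=S_{\cl F}$, and
hence equals $\cl F$. This applies to $G$ itself. So $G$ is the first closed set
containing $F$.
\qed

Conversely, every generalized shelling comes from a linear program.

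\begin{theorem}[From shellings to linear reformulations]\label{thm:real}
Let $(R_j,G_j)$, $j=1,\ldots,t$, be a generalized shelling of $\Delta$, and let
$c\in\R^n$ be positive. Then there is a regular linear reformulation with
$\psi(y)=c^Ty$ and at most $2nt+1$ inequalities besides $y\ge0$, such that $\A$
has exactly $t$ critical points $y^1,\ldots,y^t$. They are nondegenerate, and
\[
QI(y^j)=0,\qquad R(y^j)=R_j,\qquad G(y^j)=G_j,\qquad c^Ty^1<\ldots<c^Ty^t.
\]
\end{theorem}
\proof
After rescaling the variables we may assume $c=e$. We put
\[
\tau_j=(n+2)^j,\qquad K=\tau_t,\qquad d_j=n-|G_j|\ge1,\qquad
y^j=\tau_j(e-e_{G_j}).
\]
The values $e^Ty^j=d_j\tau_j$ increase strictly. Besides $y\ge0$, we impose
\begin{align}
y(N)+y_k+K\,y(R_j)&\ge(d_j+1)\tau_j, && j=1,\ldots,t,\ \ k\notin G_j,
\label{eq:P1}\\
y(C)&\ge1, && C\mbox{ a minimal nonface of }\Delta,\label{eq:P2}\\
y(N)&\le(n+1)K.\label{eq:P3}
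\end{align}

We first bound the number of minimal nonfaces $C$. Choose $k\in C$ with maximal
$j=j(C\setminus\{k\})$. Then $k\notin G_j$ and $R_j\cup\{k\}\subseteq C$. The set
$R_j\cup\{k\}$ lies in none of $G_1,\ldots,G_j$, whereas every proper subset of
$C$ lies in one of them. Hence $C=R_j\cup\{k\}$, and (\ref{eq:P2}) has at most
$nt$ members.

Next, we determine the constraints active at $y^l$. Inequalities (\ref{eq:P2})
and (\ref{eq:P3}) are strict. Inequalities (\ref{eq:P1}) with $j=l$ are active.
If $j<l$, the left-hand side of (\ref{eq:P1}) is at least
$\tau_l\ge(n+2)\tau_j$. If $j>l$, then $R_j\not\subseteq G_l$, and the left-hand
side is at least $K\tau_l\ge(n+2)\tau_j$. In both cases the inequality is strict.

So $y^j$ is feasible with exactly $n$ active constraints. Their gradients are
$e_i$, $i\in G_j$, and $e+e_k+Ke_{R_j}$, $k\notin G_j$. They are linearly
independent, because on the coordinates outside $G_j$ the latter form the sum of
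the identity matrix and the all-ones matrix. Furthermore,
\begin{equation}\label{eq:mult}
(d_j+1)\,e=\sum_{k\notin G_j}\left(e+e_k+Ke_{R_j}\right)+e_{G_j}-d_jK\,e_{R_j}.
\end{equation}
Thus all $\eta_l$ are positive, and $\varrho_i$ is negative on $R_j$ and positive
on $G_j\setminus R_j$. The point $y^j$ is a nondegenerate critical point of the
asserted type.

Now we perturb the right-hand sides of (\ref{eq:P1})--(\ref{eq:P3}) slightly. The
vertices $y^j$ move slightly and keep their active sets and multipliers. A
linearly dependent family of constraints contains one of
(\ref{eq:P1})--(\ref{eq:P3}) with a nonzero coefficient in the dependence. It can
be active at a common point only if the right-hand sides lie on a certain
hyperplane. Avoiding these finitely many hyperplanes, we obtain LICQ on the whole
polytope $Y$. For a nonface $F$, the fiber $Y_F$ is empty by (\ref{eq:P2}). For a
face $F$, it contains $y^{j(F)}$. Hence the reformulation is regular.

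Finally, let $y$ be any critical point, $F=G(y)$, and $j=j(F)$. By convexity,
$y\in S_F$. Since $R_j\subseteq F\subseteq G_j$, all inequalities of $Y_F$ which
are active at the vertex $y^j$ have positive multipliers in (\ref{eq:mult}).
Therefore, $S_F=\{y^j\}$ and $y=y^j$.
\qed

We arrive at the main result.

\begin{theorem}[Faithfulness vs.\ shellability]\label{thm:main}
The following are equivalent:
\begin{itemize}
\item[(i)] $\Delta$ is shellable,
\item[(ii)] SCOP has a faithful linear reformulation,
\item[(iii)] some regular convex reformulation has no spurious minimizers for the
test problem.
\end{itemize}
For arbitrary $\Delta$, the least number of minimizers of the reformulated test
problem, over all regular convex reformulations, is $\ell(\Delta)$.
\end{theorem}
\proof
Theorem \ref{thm:real} and Lemma \ref{lem:lift}b) show that (i) implies (ii).
For the test problem, CC-LICQ holds everywhere and all M-stationary points are
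nondegenerate. So (ii) implies (iii). Under (iii), all closed sets are facets by
Lemma \ref{lem:shell}a), and Lemma \ref{lem:shell}b) provides a shelling.

We turn to the last assertion. Apply Theorem \ref{thm:real} to a generalized
shelling of length $\ell(\Delta)$. By Lemma \ref{lem:lift}a), the minimizers are
exactly the points $(e_{G_j},y^j)$. Conversely, take any regular convex
reformulation. If some $S_F=S_{\cl F}$ is not a singleton, Lemma
\ref{lem:shell}a) gives infinitely many minimizers. Otherwise, there are at least
$\ell(\Delta)$ closed sets by Lemma \ref{lem:shell}b), and each of them gives a
minimizer.
\qed

Known results on shellability now become results on reformulations.

\begin{corollary}[Existence of faithful convex reformulations]\label{cor:appl}
\mbox{}
\begin{itemize}
\item[a)] Every budget constraint $\sum_{i\in\supp(x)}w_i\le W$ with $w\ge0$ and
$0\le W<w(N)$ has a faithful linear reformulation.
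\item[b)] The constraints $x_ix_j=0$ along the edges of a graph have a faithful
linear reformulation if all chordless cycles have length $3$ or $5$. They have no
faithful convex reformulation if the graph is a cycle of any other length.
\item[c)] Given the facets of $\Delta$, it is NP-complete to decide whether a
faithful convex reformulation exists, even if all facets have three elements.
\end{itemize}
\end{corollary}
\proof
The complex in a) is shifted, hence shellable \cite[Section 11]{BW2}. The
complexes in b) are shellable and non-shellable, respectively, see
\cite[Theorems 1 and 10]{Wood}. Shellability is NP-complete, already for pure
two-dimensional complexes \cite{GPPTW}. It remains to apply Theorem
\ref{thm:main}.
\qed

\begin{remark}[Role of regularity]
Without LICQ there is no obstruction. Let $Y$ be the convex hull of the vectors
$e-e_F$, $F\in\Delta$, written as $y\ge0$, $By\ge b^0$. Let $\psi=c^Ty$, where
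$c>0$ has distinct subset sums. Each $S_F$ consists of one point $e-e_G$ with a
facet $G$, so the test problem has no spurious minimizers. A small generic
decrease of $b^0$ makes this reformulation regular, as $\varepsilon$ does in
$\mathcal R(c,\varepsilon)$. If $\Delta$ is not shellable, every such relaxation
creates spurious minimizers. Note also that using one variable $y_i$ for several
components of $x$ violates MPOC-LICQ and is not covered by our results. \qed
\end{remark}

The number $\ell(\Delta)$ can exceed the number of facets by an exponential
factor.

\begin{theorem}[Group sparsity]\label{thm:group}
Let $N$ consist of $d$ groups of $k$ elements each. Let $\Delta$ consist of the
sets meeting at most $s<d$ groups. The test problem has $\binom ds$ minimizers,
whereas the least number of minimizers of a regular convex reformulation of it is
\[
\ell(\Delta)=\sum_{r=0}^s\binom{d-s-1+r}{r}k^r\ \ge\ \binom{d-1}{s}k^s.
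\]
\end{theorem}
\proof
Put $\omega_r=\binom{d-s-1+r}{r}$. Let $U$ be the complex of subsets of
$\{1,\ldots,d\}$ with at most $s$ elements. We claim that a generalized shelling
of $U$ has at least $\omega_r$ pairs with $|R_j|=r$, for $0\le r\le s$. The
argument follows Kind and Kleinschmidt \cite{KK}.

Take linear forms $\xi_1,\ldots,\xi_d$ on $\R^{d-s}$, any $d-s$ of which are
linearly independent. The products of $r$ of them, repetitions allowed, span the
homogeneous polynomials of degree $r$. This space has dimension $\omega_r$.
Consider such a product with index set $H$, and let $j=j(H)$. It contains the
factors $\xi_i$, $i\in R_j$. If it has a further factor, we express that factor
through the $\xi_l$, $l\notin G_j$. The index sets $H'$ of the resulting products
contain $R_j$ and do not lie in $G_j$. Thus $j(H')>j$. By downward induction, the
products $\prod_{i\in R_j}\xi_i$ with $|R_j|=r$ span the space. This proves the
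claim.

Now take a generalized shelling of $\Delta$. Let $T$ contain one element of each
group, chosen independently and uniformly at random. The pairs $(R_j,G_j\cap T)$
with $R_j\subseteq T$ form a generalized shelling of the copy of $U$ on $T$. The
probability of $R_j\subseteq T$ is at most $k^{-|R_j|}$. Taking expectations, we
find at least $\omega_rk^r$ pairs with $|R_j|=r$. This is the lower bound.

For the upper bound, take a shelling $(R_j,G_j)$ of $U$, e.\,g. the lexicographic
one. Since $\sum_r\omega_r=\binom ds$, it has exactly $\omega_r$ pairs with
$|R_j|=r$. Write $N=\{1,\ldots,d\}\times\{1,\ldots,k\}$. For
$\sigma\in\{1,\ldots,k\}^{R_j}$ put
\[
R_{j,\sigma}=\{(i,\sigma_i)\,|\,i\in R_j\},\qquad
G_{j,\sigma}=\{(i,l)\,|\,i\in G_j,\mbox{ and }l\ge\sigma_i\mbox{ if }i\in R_j\}.
\]
We sort these pairs by increasing $j$, and then by decreasing $\sum_i\sigma_i$.
Let $F\in\Delta$ meet exactly the groups in $H$. The first $G_{j,\sigma}$
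containing $F$ has $j=j(H)$ and $\sigma_i=\min\{l\,|\,(i,l)\in F\}$. These
conditions are equivalent to $R_{j,\sigma}\subseteq F\subseteq G_{j,\sigma}$. So
we have a generalized shelling of length $\sum_r\omega_rk^r$.
\qed

The polytope of Theorem \ref{thm:real} depends on $c$, and its critical points
are far from binary. In $\mathcal R(c,\varepsilon)$, one polytope serves all $c$,
and the critical points are almost binary. We now determine how far this extends.

Recall that $\Delta$ is a matroid if its facets satisfy the basis exchange axiom.
Its minimal nonfaces are then called circuits. The nullity
$\nu(S)=|S|-\max\{|F|\,|\,F\subseteq S,F\in\Delta\}$ is monotone and
supermodular. We call a nonempty union of circuits cyclic. For $\varepsilon>0$ we
put $\phi(S)=\nu(S)+\varepsilon\,\nu(S)^2$ and
\[
Y^\varepsilon=\{y\ge0\ |\ y(S)\ge\phi(S)\mbox{ for all cyclic }S,\quad
y(N)\le\phi(N)+1\}.
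\]

\begin{theorem}[Almost binary reformulations vs.\ matroids]\label{thm:mat}
The following are equivalent:
\begin{itemize}
\item[(i)] $\Delta$ is a matroid,
\item[(ii)] for every $c$ with positive and pairwise different components and
every $\delta>0$, there is a faithful linear reformulation with $\psi=c^Ty$ such
that $S_G$ lies within distance $\delta$ of $e-e_G$ for all facets $G$.
\end{itemize}
For a matroid, $Y^\varepsilon$ gives a faithful reformulation for all such $c$
and all $\varepsilon>0$, and Lemma \ref{lem:lift}b) applies to it.
\end{theorem}
\proof
Let $\Delta$ be a matroid. Every set has the same nullity as the union of its
circuits. So $y(S)\ge\phi(S)$ holds on $Y^\varepsilon$ for all $S\subseteq N$.
Supermodularity of $\nu$ gives
\begin{equation}\label{eq:super}
\phi(S\cup T)+\phi(S\cap T)-\phi(S)-\phi(T)\ge
2\varepsilon\big(\nu(S)-\nu(S\cap T)\big)\big(\nu(T)-\nu(S\cap T)\big).
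\end{equation}
A proper subset of a cyclic set has smaller nullity. Hence the right-hand side is
positive for incomparable cyclic $S,T$, and they cannot both be active. The
active sets at $y\in Y^\varepsilon$ thus form a chain, to which we append $N$ if
the upper bound is active. Along this chain, $y(S)$ is positive and strictly
increasing. So each member contains an index with $y_i>0$ which the smaller
members lack. This proves LICQ.

A nonface contains a circuit, and its fiber is empty. For a face $F$, we list $N$
as $i_1,\ldots,i_n$, with $F$ first and the remaining elements by decreasing
$c_i$. Put $N_l=\{i_1,\ldots,i_l\}$ and consider the greedy vector of Edmonds
\cite{Edm},
\[
\bar y_{i_l}=\phi(N_l)-\phi(N_{l-1}),\qquad l=1,\ldots,n.
\]
By (\ref{eq:super}), $\bar y_{i_l}\ge\phi(S\cap N_l)-\phi(S\cap N_{l-1})$ for
$i_l\in S$. Summation gives $\bar y\in Y^\varepsilon$. The zero components are
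those at which the rank increases, so $G(\bar y)$ is a facet containing $F$. The
other components lie in $[1,1+2n\varepsilon]$. For $y\in Y^\varepsilon_F$ we
have, with $c_{i_{n+1}}=0$,
\[
c^Ty=\sum_{l>|F|}(c_{i_l}-c_{i_{l+1}})\,y(N_l).
\]
All coefficients are positive, and $y(N_l)\ge\phi(N_l)=\bar y(N_l)$. Hence
$S_F=\{\bar y\}$.

A critical point $y$ lies in $S_{G(y)}$. So the critical points are the $v_G$ for
the facets $G$, and they give a shelling by Lemma \ref{lem:shell}b). Each $v_G$
is a vertex with exactly $n$ active constraints. If a multiplier vanished, $\psi$
would be constant on the edge obtained by releasing its constraint. This edge
would lie in $S_{R(v_G)}$ by (\ref{eq:key}), but that set is a singleton. So
$v_G$ is nondegenerate with $QI=0$, and Lemma \ref{lem:lift}b) applies. Small
$\varepsilon$ gives (ii).

Conversely, assume (ii). We argue as in Bj\"orner's characterization of matroids
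\cite[Section 7.3]{Bj}. Given an ordering of $N$, assign the weights
$c_i=2^n,\ldots,2$ along it. For small $\delta$, Lemma \ref{lem:shell} shows that
sorting the facets by decreasing $c(G)$ gives a shelling.

The first facet of a shelling has maximal cardinality. Indeed, for $j>1$ and
$i\in R_j$, the set $G_j\setminus\{i\}$ is a proper subset of an earlier facet.
Any facet can be made the first one, so $\Delta$ is pure.

Let $A,B$ be facets and $k\in B\setminus A$. Order $N$ as $A\cap B$, then $k$,
then $A\setminus B$, then the rest. Then $B$ precedes $A=G_j$, so there is
$i\in R_j\setminus B$. The set $A\setminus\{i\}$ lies in an earlier facet $C$.
We have $i\notin C$ and $c(C)>c(A)$. The elements outside $A\cup\{k\}$ together
weigh less than $c_i$, so $k\in C$. By purity,
$C=(A\setminus\{i\})\cup\{k\}$. This is the basis exchange axiom for the
complements of the facets. By matroid duality, $\Delta$ is a matroid.
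\qed

\section{Nonconvex continuous reformulations}

We now drop convexity, but retain one of its consequences: the fibers $Y_F$,
$F\in\Delta$, are required to be contractible. This excludes mixed-integer
formulations, where $Y$ has a separate component for each facet. We assume that
$\Delta$ is pure with facets of cardinality $s$. A regular reformulation is
\emph{index-preserving} if, for all $f,h,g$ and every nondegenerate M-stationary
point $\bar x$, all T-stationary points $(\bar x,v)$ are nondegenerate with
T-index equal to the M-index of $\bar x$.

We use two known results. The first is the nerve theorem, see \cite{BKRR}. Let a
metric space be covered by finitely many open sets, or a CW complex by finitely
many subcomplexes. If all nonempty intersections are contractible, the space is
homotopy-equivalent to the nerve of the cover. The second is Morse theory for
MPOC \cite[Section 3]{LSmpoc}. Let the lower level sets be compact and let
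MPOC-LICQ hold. Then their homotopy type changes only at levels of T-stationary
points. Passing a level with a single nondegenerate such point attaches a cell
whose dimension is the T-index.

Call a regular auxiliary problem \emph{elementary} if its data are of class
$C^\infty$, its only constraint besides $y\ge0$ is one inequality $b\ge0$, and
all its critical points are nondegenerate.

\begin{example}[Ball]\label{ex:ball}
Let $w\in\R^{n+m}$ have nonnegative $y$-components, and $F=G(w)$. Let $\delta>0$
be smaller than its nonzero $y$-components. We put
\[
\psi_w(v)=y(F)+\|v-w\|^2,\qquad b_w(v)=\delta^2-\|v-w\|^2,
\]
and $B(w)=\{v\,|\,y\ge0,\ b_w(v)\ge0\}$. On $B(w)$ we have $G(v)\subseteq F$. So
$v-w$ is orthogonal to $e_i$, $i\in G(v)$, and LICQ holds. At a critical point,
the vector $e_F+2(1+\eta)(v-w)$ vanishes outside $G(v)$. This forces $G(v)=F$ and
$v=w$. The problem is elementary with the single critical point $w$, and
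$QI(w)=0$. \qed
\end{example}

The following construction attaches a prescribed cell to a fiber at the cost of
exactly one critical point.

\begin{lemma}[Attaching a cell to a fiber]\label{lem:cell}
Let $\A$ be elementary, $k\ge1$, and let
$\alpha:\Sp^{k-1}\to\{v\in Y\,|\,G(v)=F,\ b(v)>0\}$ be smooth. Then there is an
elementary problem $\A'$ with feasible set $Y'$ such that:
\begin{itemize}
\item[a)] Its critical points are copies of those of $\A$, with the same $G$ and
$QI$, and one further point with $G=F$ and $QI=k$.
\item[b)] There is a map $Y\cup_\alpha\D^k\to Y'$ which restricts to homotopy
equivalences $Y_H\cup_\alpha\D^k\to Y'_H$ for $H\subseteq F$, and $Y_H\to Y'_H$
for $H\not\subseteq F$.
\end{itemize}
\end{lemma}
\proof
We first work on $\R^{n+m}\times\Sp^k$. Write $u\in\Sp^k$ as
$u=(\sqrt{1-t^2}\,\theta,t)$ with $\theta\in\Sp^{k-1}$ and height $t\in[-1,1]$.
The set $\{v\,|\,y\ge0,\ G(v)=F\}$ is convex. Hence there is a smooth map $w(u)$
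into it, defined for $t>-1$, which equals $\alpha(\theta)$ for $t\le0$ and a
constant $w^*$ for $t\ge\frac12$. Its image is compact. Choose $\delta$ so small
that Example \ref{ex:ball} applies to all $w(u)$, and that $b>0$ on all
$B(\alpha(\theta))$. Let $\chi(t)$ be smooth, equal to $0$ for $t\le-\frac12$ and
to $1$ for $t\ge0$, with $\chi'>0$ in between. For $K>0$ we define
\[
\tilde b=(1-\chi)\,b+\chi\,b_{w(u)},\qquad
\tilde\psi=(1-\chi)\,\psi+\chi\,\psi_{w^*}+Kt,\qquad
\tilde Y=\{(v,u)\,|\,y\ge0,\ \tilde b\ge0\}.
\]
For $t\ge0$, the slice of $\tilde Y$ at $u$ is $B(w(u))$. At a feasible point
with $-1<t\le0$ we have $b\ge0$, and either $b_{w(u)}\ge0$ or
$b_{w(u)}<0\le b$. In both cases the point stays feasible when $t$ is decreased.
In particular, these slices lie in $Y$, and $\tilde Y$ is compact.

\emph{LICQ.} Let $\tilde b=0$ at a feasible point. If $\chi\in\{0,1\}$, then LICQ
holds already with respect to $v$. If $0<\chi<1$, then $b_{w(u)}<0<b$ by the
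choice of $\delta$, and $\partial_t\tilde b=\chi'\,(b_{w(u)}-b)<0$. So LICQ holds
on $\tilde Y$. We also see that every feasible point with $|t|\le\frac12$ has a
tangent vector $\zeta$ with
\begin{equation}\label{eq:dir}
dt(\zeta)<0,\qquad dy_i(\zeta)=0\mbox{ for }i\in G(v),\qquad
d\tilde b(\zeta)>0\mbox{ if }\tilde b=0.
\end{equation}
Namely, take $-\partial_t$, and add a suitable $v$-direction if
$\chi\in\{0,1\}$.

\emph{Critical points.} For large $K$, none has $|t|\le\frac12$. Otherwise, take
such points for $K\to\infty$, divide (\ref{eq:C}) by $K+\eta$, and pass to a
convergent subsequence with constant $G(v)$. At the limit point,
$\sigma\,dt-(1-\sigma)\,d\tilde b$ is a linear combination of the $dy_i$,
$i\in G(v)$, where $\sigma\in[0,1]$ and $(1-\sigma)\tilde b=0$. Evaluation at
$\zeta$ contradicts (\ref{eq:dir}). We fix such a large $K$.

For $t<-\frac12$, the problem is the product of $\A$ with the function $Kt$ on a
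spherical cap. The latter has one critical point, a nondegenerate minimum at the
south pole. For $t>\frac12$, it is the product of Example \ref{ex:ball} with $Kt$
on the opposite cap. There, the only critical point is the north pole, of index
$k$. This gives a).

\emph{Fibers.} Embed $Y$ as the slice at the south pole. The closure of the graph
$\{(w(u),u)\,|\,t>-1\}$ is a $k$-cell attached to $Y$ along $\alpha$. This
defines the map in b). Decreasing $t$ deformation retracts
$L_H=\tilde Y_H\cap\{t\le0\}$ onto $Y_H$. If $H\not\subseteq F$, then
$\tilde Y_H=L_H$, and we are done.

Let $H\subseteq F$. The map $(v,u)\mapsto(v-w(u),u)$ identifies the part $t\ge0$
of $\tilde Y_H$ with $C\times\D^k$, where $C$ is compact, convex and contains
$0$. This part deformation retracts onto
$(C\times\Sp^{k-1})\cup(\{0\}\times\D^k)$. So $\tilde Y_H$ deformation retracts
onto the union of $L_H$ and the upper half of the graph. The union of $Y_H$ and
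the lower half of the graph also deformation retracts onto $Y_H$. Its inclusion
into $L_H$ is thus a homotopy equivalence. Attaching the upper half of the graph
to both spaces proves b).

\emph{Euclidean variables.} For $ru\in\R^{k+1}$ with $r\ge\frac12$, put
\[
b'=\tilde b-K'(r-1)^2,\qquad \psi'=\tilde\psi+(r-1)^2,
\]
where $K'>4\max_{\tilde Y}\tilde b$. Then feasible points have $|r-1|<\frac12$.
By means of a cut-off function, we extend both functions smoothly to $r<\frac12$,
keeping $b'<0$ there for $y\geq0$. For $r\ne1$ we have $\partial_rb'\ne0$, so LICQ
persists. The radial component of (\ref{eq:C}) is $(1+\eta K')(r-1)=0$. Hence the
critical points stay the same, and their Hessians gain one positive eigenvalue.
Each $Y'_H$ deformation retracts radially onto $\tilde Y_H$.
\qed

\begin{theorem}[Index preservation vs.\ Cohen--Macaulayness]\label{thm:cm}
For a pure complex $\Delta$, an index-preserving regular reformulation with
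contractible fibers exists if and only if $\Delta$ is homotopy Cohen--Macaulay.
It can then be chosen faithful.
\end{theorem}
\proof
Let $\RA$ be such a reformulation. Every critical point $v$ of $\A$ is
nondegenerate. Indeed, $(e_{G(v)},v)$ is T-stationary for the test problem and
hence nondegenerate. If $\varrho_i=0$, then $(e_{G(v)\setminus\{i\}},v)$ would be
a degenerate T-stationary point. By compactness and LICQ, the critical points are
thus finite in number. We add to $\psi$ a $C^1$-small function which is constant
near each of them. This makes their values distinct and creates no new critical
points.

Fix a face $F$ with $k=s-|F|\ge2$. For $k=1$ there is nothing to prove. Choose
$K>4\max_Y|\psi|$ and consider SCOP with
\[
f(x)=K\|x-e\|^2\qquad\mbox{and the equalities}\qquad x_i=1,\ i\in F.
\]
CC-LICQ holds everywhere. The M-stationary points are $e_H$ with
$F\subseteq H\in\Delta$. They are nondegenerate with M-index $s-|H|$. Let $Z$ be
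the lower level set of $\RA$ for the level $K(n-|F|-\frac12)$.

The relatively open sets $\{x_i>0\}$, $i\notin F$, cover $Z$, since outside of
them $f\ge K(n-|F|)$. Consider their intersection over a nonempty
$H\subseteq N\setminus F$. It is empty if $F\cup H\notin\Delta$. Otherwise, we
move $x$ linearly to $e_{F\cup H}$ and keep $v$ fixed. The support does not grow,
and we stay in $Z$ by convexity of $f$. So the intersection deformation retracts
onto $\{e_{F\cup H}\}\times Y_{F\cup H}$, which is contractible. By the nerve
theorem, $Z\simeq\lk F$.

In the same way, a sufficiently high lower level set deformation retracts onto
the contractible set $\{e_F\}\times Y_F$. All T-stationary points between the two
levels have $x=e_F$, and therefore T-index $k$. So attaching $k$-cells to $Z$
yields a contractible space. Such cells do not change the homotopy groups in
degrees up to $k-2$. Hence $\lk F$ is $(k-2)$-connected.

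Conversely, let $\Delta$ be homotopy Cohen--Macaulay. We construct step by step
an elementary $\A$, a finite CW complex $X$ whose cells are labeled by faces, and
a map $\iota:X\to Y$. The following properties are maintained:
\begin{itemize}
\item $QI(v)=s-|G(v)|$ at every critical point,
\item for each $H\subseteq N$, the cells whose label contains $H$ form a
subcomplex $X_H$, and $\iota$ restricts to a homotopy equivalence $X_H\to Y_H$.
\end{itemize}
We begin with the disjoint balls $B(w_G)$ of radius $\frac13$, where $w_G=e-e_G$
and $G$ runs over the facets. We take $b=-\prod_G(-b_{w_G})$, and $\psi$ equal to
$\psi_{w_G}$ near $B(w_G)$. The complex $X$ has one vertex with label $G$ for each
facet, and $\iota$ maps it to $w_G$.

The other faces $F$ are treated by decreasing cardinality, with the aim of making
$X_F$ contractible. Let $k=s-|F|$. So far, no cell has label $F$. Hence $X_F$ is
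covered by the $X_{F\cup\{i\}}$, $i\notin F$. Their intersections $X_{F\cup H}$
are already contractible if $F\cup H\in\Delta$, and empty otherwise. By the nerve
theorem, $X_F\simeq\lk F$, which is a wedge of $(k-1)$-spheres up to homotopy.
We make $X_F$ contractible by attaching, along cellular maps, one $k$-cell with
label $F$ for each sphere. This changes $X_H$ only for $H\subseteq F$.

For each attaching map $\sigma:\Sp^{k-1}\to X_F$ in turn, we modify $\A$. By LICQ
and a partition of unity, there is a vector field tangent to
$\{y_i=0,\ i\in F\}$ along which all other active constraints of $Y_F$ increase
strictly. Its flow, followed by smoothing, deforms $\iota\circ\sigma$ within
$Y_F$ to a map $\alpha$ as required in Lemma \ref{lem:cell}. This homotopy
extends $\iota$ to a map $X\cup_\sigma\D^k\to Y\cup_\alpha\D^k$. It is a homotopy
equivalence on the part belonging to each $H$, see
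\cite[Lemmas 3.6 and 3.7]{Milnor}. We compose it with the map of Lemma
\ref{lem:cell}b) and replace $\A$ by $\A'$. Both properties persist.

At the end, $Y_F$ is contractible for faces and empty for nonfaces. By Lemma
\ref{lem:lift}a), the T-stationary points over a nondegenerate $\bar x$ with
support $F$ are nondegenerate with T-index
\[
QI(\bar x)+(s-|G(v)|)+(|G(v)|-|F|)=QI(\bar x)+s-|F|.
\]
For each facet $G$ there is exactly one critical point with $G(v)=G$. So the
reformulation is also faithful.
\qed

\begin{remark}[Role of convexity]
Rudin's triangulated ball \cite{Rudin} is homotopy Cohen--Macaulay, but not
shellable. It has a faithful index-preserving reformulation with contractible
fibers, but no faithful convex one. The existence question of Theorem
\ref{thm:cm} is undecidable already for $s=3$. Indeed, the two-skeleton of a
closed connected combinatorial $4$-manifold is homotopy Cohen--Macaulay exactly
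if the manifold is simply connected. Such a manifold can be constructed with any
given finitely presented fundamental group, and triviality of these groups is
undecidable \cite{Rabin}. \qed
\end{remark}

\section{Comparison to the literature}

The closest result in optimization concerns the cardinality constraint. In our
terminology it reads as follows.

\begin{proposition}[Cardinality constraint, see \cite{LS}]
The reformulation $\mathcal R(c,\varepsilon)$ is faithful and index-preserving.
A nondegenerate M-stationary point with $k$ nonzero entries gives rise to exactly
$\binom{n-k-1}{n-s-1}$ T-stationary points.
\end{proposition}

\noindent
This is the case of the uniform matroid, and the binomial coefficient is the
Betti number from Lemma \ref{lem:lift}b). Its topological meaning for CCOP is
already explained in \cite{LSccop,LS}. Theorems \ref{thm:main}, \ref{thm:mat} and
\ref{thm:cm} give the exact range of complexes for which such reformulations
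exist. Morse theory for switching constraints is developed in \cite{Sh}, under a
constraint qualification which excludes overlapping pairs. We know of no earlier
result which links the existence of a faithful reformulation to shellability.

In combinatorics, it is classical that linear functions produce shellings of
polytopes \cite{BM}. For matroids the following is known.

\begin{proposition}[Shellings of matroids, see \cite{Bj,HS}]
Sorting the facets of a matroid by a generic linear weight gives a shelling. A
pure complex is a matroid if and only if every ordering of $N$ induces a
lexicographic shelling.
\end{proposition}

\noindent
The combinatorial part of Theorem \ref{thm:mat} is this characterization. What we
add is the polytope $Y^\varepsilon$, which satisfies LICQ and keeps the zero
patterns of the greedy vectors. Heaton and Samper \cite{HS} show that not every
shelling of a matroid comes from its base polytope. They also mention the
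possibility of using other polytopes for other complexes. Theorem \ref{thm:real}
realizes every shelling of every complex by a linear function on a simple
polytope. In contrast to their setting, only the critical vertices correspond to
facets of $\Delta$.

Two further ideas have predecessors. The choice of rapidly growing constants
along an acyclic order in Theorem \ref{thm:real} is in the spirit of Afriat's
construction of utility functions \cite{Afriat}. The labeled complex $X$ in
Theorem \ref{thm:cm} is modeled on cellular resolutions of monomial ideals
\cite{BS}. From this viewpoint, Theorem \ref{thm:cm} is a smooth counterpart of
the Eagon--Reiner theorem \cite{ER}, which relates Cohen--Macaulay complexes to
linear resolutions.

\section*{Conclusions}

The regularized continuous reformulation of CCOP can combine LICQ with the right
minimizers because the sparse supports form a shellable complex. It tolerates
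every generic $c>0$ with almost binary auxiliary variables because they form a
matroid. For non-shellable complexes, no convex regularization satisfying LICQ
avoids spurious minimizers, however many variables are added. Nonconvex auxiliary
problems extend index preservation to exactly the homotopy Cohen--Macaulay
complexes. Our results concern existence. The polytope of Theorem \ref{thm:real}
has size polynomial in $n$ and the length of the shelling, which may be
exponential in $n$. It remains open which shellable complexes have faithful
reformulations of size polynomial in $n$, and in particular whether all budget
constraints do.

\end{document}
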